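\documentclass[aps,prx,twocolumn,nofootinbib,longbibliography]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb,bm,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bG}{\mathbf G}
\newcommand{\Id}{\mathsf I}
\newcommand{\E}{\mathbb E}
\newcommand{\loc}{\mathrm{loc}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Learning Sparse Time-Dependent Few-Body Lindbladians\\ from Pauli Responses over Any Constant Horizon}
\author{Claude}
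\date{Autonomous unpublished manuscript}

\begin{abstract}
A driven open system is harder to characterize than a static one. If states can be prepared only when the drive starts, the generator at a later time must be probed with whatever the unknown, irreversible dynamics has left of them. We prove that, for every time-dependent Lindbladian with few-body terms and bounded local strength, enough is left: at any fixed time, the response of a local observable to random product inputs has a positive lower bound independent of the number $N$ of qubits. No geometry or weak-noise condition is needed. A directly measured response matrix can therefore be inverted, without a candidate dictionary. If each qubit meets boundedly many terms at each instant and the coefficients have $r$ bounded derivatives, then $\cO(\epsilon^{-2-3/r}\log(N/\epsilon))$ ideal product-Pauli experiments recover all coefficient functions to accuracy $\epsilon$ on any fixed interval $[0,T]$. This rate is optimal for $N\ge1/\epsilon$. The prefactor is doubly exponential in $T$, which is unavoidable in the worst case. Summable two-body power laws require $\mathrm{poly}(1/\epsilon)\log N$ experiments at fixed $T$. Finally, if terms on $w$ qubits are allowed with strengths summable against $e^{\phi(w)}$, for concave $\phi$, then the response bound holds at all times if and only if $\int^\infty\phi(w)w^{-2}dw$ diverges. Otherwise a local observable can be erased in finite time as $N\to\infty$.
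\end{abstract}

\maketitle

\section{Introduction}

Quantum processors and simulators are driven systems. Gates are shaped pulses, many-body states are made by ramps, and noise rates change with the controls. Calibrating such a device means learning a generator that varies in time. The schedule often cannot be entered halfway: a state is loaded, the drive starts, and the experimenter decides only when to stop and measure.

Static local generators can be learned efficiently from short-time responses~\cite{HKT,SFMD,Ivashkov,Arad,Mobus,LTW}. Song, Zhang, Yuan, and Wu~\cite{Song} organize the open-system problem around a response matrix. A Pauli response on a region mixes one coefficient with its common extensions to larger regions, and inverting a triangular matrix undoes the mixing. This matrix can be computed in advance because the response is expanded about the moment of preparation, when the state is known. They leave time-dependent generators open.

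At a later time the state is no longer known, and dissipation may have removed the very components that would reveal the generator. Stilck Fran\c{c}a \emph{et al.}~\cite{FMRW} overcame this for a known set of geometrically local Hamiltonian terms with weak on-site Pauli dephasing. They invert the unitary part of the evolution and treat the noise as a perturbation. Their open problems include non-unital noise, multiqubit dissipation, algebraically decaying interactions, and structure learning.

The underlying question is whether a large system can erase a local observable in finite time. A finite system cannot, since its propagator is invertible, but the inverse may be exponentially large in $N$. Lieb--Robinson bounds do not repair this. On a $D$-dimensional lattice, restricting the dynamics to a ball of radius $R$ introduces an error of roughly $e^{-R\log R}$, while inverting the restricted dynamics costs $e^{\cO(R^D)}$. For $D\ge2$ the cost wins. We show below that finite-time erasure does occur for exponentially decaying many-body interactions in two dimensions, although they obey a Lieb--Robinson bound.

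We avoid inverting the channel and move operations through it instead. Any few-body operation at time $t$ can be replaced, up to a small error, by a linear combination of few-body operations at time zero. To construct it, we evolve the operation backward and discard its terms above a size cutoff that grows along the way. The norm of the operation may increase enormously. Each discarded term, however, sits between two physical channels and is never amplified. The construction continues as long as a scalar differential equation for the cutoff does not blow up, and this gives the exact criterion for excluding finite-time erasure.

The resulting algorithm is simple. Running each random product input twice measures a time-dependent response matrix. The backward construction proves that this matrix is well conditioned on sparse vectors, and a linear program inverts it. This resolves the four problems of Ref.~\cite{FMRW} listed above for few-body generators with bounded time derivatives and either bounded degree or summable two-body power-law decay. It also removes the weak-noise condition. For bounded degree, we prove that the dependence on accuracy and system size is optimal when $N\ge1/\epsilon$, and that a doubly exponential dependence on the horizon is necessary.

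\section{Learning Algorithm Outline}

Consider $N$ qubits evolving on $[0,T]$, with $T\ge1$, under the generator~\cite{GKS,Lindblad}
\begin{align}
 \cL_{\bm\theta(t)}(\rho)={}&-i\sum_C h_C(t)[C,\rho]\notag\\
 &+\sum_{A,B}K_{AB}(t)\Bigl(A\rho B-\tfrac12\{BA,\rho\}\Bigr).
 \label{eq:model}
\end{align}
Here $A,B,C$ are nonidentity Pauli strings, $h_C$ is real, and $K(t)\succeq0$. The vector $\bm\theta$ lists all $h_C$ and $K_{AB}$. Their supports are $\supp C$ and $\supp A\cup\supp B$, respectively. We call the generator \emph{$k$-body} if every coordinate supported on more than $k$ qubits vanishes. Write $\mu\ni i$ when the support of coordinate $\mu$ contains qubit $i$, and set
\begin{equation}
 \|z\|_\loc=\max_i\sum_{\mu\ni i}|z_\mu| .
\end{equation}
This norm dominates the entrywise norm. The channel from time $u$ to time $t$ is $\Phi_{t,u}$, and $\Phi_t=\Phi_{t,0}$.

The learning theorem uses two assumptions. The first is sparsity: for some $0\le p<1$ and an integer $d\ge1$, at all times,
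\begin{equation}
 |\theta_\mu(t)|\le1,\qquad \max_i\sum_{\mu\ni i}|\theta_\mu(t)|^p\le d,
 \label{eq:sparse}
\end{equation}
with $0^0=0$. This implies $\|\bm\theta(t)\|_\loc\le d$. For $p=0$, each qubit meets at most $d$ terms at each instant. These terms are unknown and may change with time. Two-body couplings that decay as $(\mathrm{distance})^{-a}$ on $\mathbb Z^D$, with $a>D$, are covered by any $p\in(D/a,1)$. The second assumption is regularity: $\bm\theta$ is $C^r$ for an integer $r\ge1$, with
\begin{equation}
 \|\bm\theta^{(j)}(t)\|_\loc\le d\,j!\,\omega^j,\qquad 1\le j\le r .
 \label{eq:smooth}
\end{equation}
Throughout,
\begin{equation}
 \Lambda=2kd,\qquad \Omega=\Lambda+\omega,\qquad \Gamma=e^{11\Lambda T}.
\end{equation}

\begin{problem}[Time-dependent Lindbladian learning]
\label{problem}
The generator is $k$-body and obeys Eqs.~\eqref{eq:sparse} and~\eqref{eq:smooth}, with $k,d,p,r,\omega,T$ known. One shot prepares a product of Pauli eigenstates at time zero, evolves it to a chosen time $t\le T$, and measures each qubit in a Pauli basis. Given $0<\epsilon,\delta<1$, output $\widehat{\bm\theta}(\cdot)$ such that
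$\sup_{t\le T}\|\widehat{\bm\theta}(t)-\bm\theta(t)\|_\loc\le\epsilon$
with probability at least $1-\delta$.
\end{problem}

Let $\sigma$ be a product state whose factors are drawn independently and uniformly from the six Pauli eigenstates. For Pauli strings of weight at most $2k$, including the identity, define the responses and the \emph{response matrix}
\begin{align}
 f_P(t,\sigma)&=\Tr[P\,\Phi_t(\sigma)],\\
 \bG_{PQ}(t,u)&=\E_\sigma\bigl[f_P(t,\sigma)f_Q(u,\sigma)\bigr],
\end{align}
and write $\bG(t)=\bG(t,t)$. For a string of weight $|P|\le k$, expand
$\cL_{\bm\theta(t)}^\dagger(P)=\sum_Qx^P_Q(t)\,Q$.
The equation of motion is $\partial_uf_P=\sum_Qx^P_Qf_Q$. Multiplying by a second response and averaging gives
\begin{equation}
 \bG(t)\,x^P(t)=b^P(t):=\partial_u\bG_{\,\cdot\,P}(t,u)\big|_{u=t}.
 \label{eq:linear}
\end{equation}
This system is exact and linear in the instantaneous generator. The unknown history enters only through $\bG$, which is measured. Its conditioning is governed by the root-mean-square response
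\begin{equation}
 \cR_t(O)=\Bigl(\E_\sigma\bigl|\Tr[O\,\Phi_t(\sigma)]\bigr|^2\Bigr)^{1/2},
\end{equation}
because $v^{\mathsf T}\bG(t)v=\cR_t(\sum_Pv_PP)^2$ for real $v$. The procedure is as follows:
\begin{enumerate}
 \item estimate $\bG(t,u)$ at Chebyshev--Lobatto nodes in short windows covering $[0,T]$, and differentiate in $u$;
 \item at each node, solve Eq.~\eqref{eq:linear} by weighted $\ell_1$ minimization;
 \item remove the common-extension mixing to obtain $\widehat{\bm\theta}$ at the nodes, and interpolate.
\end{enumerate}

\section{Experimental Response Estimation}
\label{sec:measurement}

To estimate $\bG(t,u)$, draw one $\sigma$ and use it in two separate shots, stopped at $t$ and at $u$. In each shot, measure every qubit in an independent, uniformly random Pauli basis~\cite{HKP}. If the bases of the first shot agree with $P$ on its support, let $Z_P$ be $3^{|P|}$ times the product of the outcomes there. Otherwise let $Z_P=0$. Define $Z'_Q$ likewise from the second shot.

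Given $\sigma$, these variables are independent, with means $f_P(t,\sigma)$ and $f_Q(u,\sigma)$. Hence $Z_PZ'_Q$ is an unbiased estimator of $\bG_{PQ}(t,u)$, bounded by $3^{4k}$. There are at most $(4N)^{4k}$ entries, and all use the same records. By Hoeffding's inequality and a union bound,
\begin{equation}
 2n_t\left\lceil\frac{2\cdot3^{8k}}{\xi_0^2}\ln\frac{2n_t(4N)^{4k}}{\delta}\right\rceil
 \label{eq:shots}
\end{equation}
shots estimate every entry at $n_t$ pairs of times to accuracy $\xi_0$, with probability at least $1-\delta$.

\section{Main Results}

\emph{Persistence of local responses.---}The first result needs neither sparsity nor regularity. Here $\|O\|$ is the operator norm.

\begin{theorem}[No finite-time erasure]
\label{thm:persist}
Let the generator be $k$-body, with measurable coefficients and $\|\bm\theta(t)\|_\loc\le d$ on $[0,T]$. For every Hermitian $O$ supported on $w\ge1$ qubits and every $t\le T$,
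\begin{equation}
 \cR_t(O)\ge e^{-5kw\Gamma}\,\|O\| .
\end{equation}
\end{theorem}

Thus every block of $\bG(t)$ of bounded size has an inverse bounded independently of $N$. When the structure is unknown, we do not know which block to invert. Proposition~\ref{prop:nsp} gives the stronger property needed for a convex program to find it. Its proof uses the fact that an extension of a Pauli string always has larger weight, as in the triangular structure of Ref.~\cite{Song}.

\begin{theorem}[Learning]
\label{thm:learn}
A nonadaptive algorithm solves Problem~\ref{problem} with
\begin{equation}
 n_{\rm shot}\le e^{c\Gamma}\,\frac{r^8\,\Omega^{3+3/r}}{\epsilon^{2+3/r}}\,
 \log\frac{Nr\Omega}{\epsilon\delta}
 \label{eq:main-shots}
\end{equation}
shots if $p=0$, and with
$n_{\rm shot}\le(2/\epsilon)^{c\Gamma}\Omega^6\log(N\Omega/\delta)$
shots if $0<p<1$. The constant $c$ depends only on $k,d,p$. For fixed $k,d,p$, post-processing takes $N^{\cO(k)}\widetilde\cO(n_{\rm shot})$ operations. This drops to $\widetilde\cO(Nn_{\rm shot})$ if a dictionary with at most $d$ candidates per qubit is supplied.
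\end{theorem}

If $p=0$ and Eq.~\eqref{eq:smooth} holds for all $j$, take $r=\lceil\ln(\Omega/\epsilon)\rceil$. The count becomes $\widetilde\cO(\Omega^3\epsilon^{-2}\log(N/\delta))$ at fixed $k,d,T$. Polynomial schedules of degree $m$ are included, with $\omega=2m^2/T$ by Markov's inequality.

Discontinuous schedules, such as stroboscopic sequences of coherent and noisy steps, can be learned through their time averages.

\begin{corollary}[No regularity]
\label{cor:rough}
Fix $k,d,T$ and $0\le p<1$. Let the generator be $k$-body with measurable coefficients, and suppose that the envelope $\sup_t|\theta_\mu(t)|$ obeys Eq.~\eqref{eq:sparse}. With $\mathrm{poly}(N/\epsilon)\log(2/\delta)$ shots and polynomial post-processing, one can find a piecewise constant $k$-body Lindbladian whose propagators satisfy
\[
 \sup_{0\le u\le t\le T}\|\widehat\Phi_{t,u}-\Phi_{t,u}\|_\diamond\le\epsilon
\]
with probability at least $1-\delta$.
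\end{corollary}

\emph{Optimality.---}The lower bounds hold in a stronger access model. The learner applies $\Phi_t$ for adaptively and classically chosen $t$, and may use entangled inputs, quantum memory, and arbitrary measurements.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix $r\ge1$, and let $p=0$, $k,d\ge2$, $\omega\ge1$, and $\delta=1/3$. There is $c_r>0$ such that every learner needs
\begin{enumerate}
 \item[(i)] at least $c_r\,\epsilon^{-2-3/r}\log N$ shots, if $N\ge2$ and $\epsilon\le c_r$;
 \item[(ii)] at least $\exp(e^{c_rT})$ shots, if $\epsilon<1/2$, $T\ge1/c_r$, and $N\ge2^T$.
\end{enumerate}
The instances in (ii) have nearest-neighbor interactions on a known binary tree.
\end{theorem}

With the other parameters fixed, part (i) matches Eq.~\eqref{eq:main-shots} up to a constant whenever $N\ge1/\epsilon$.

\emph{The threshold for erasure.---}We now allow terms of any size. Expand the generator as $\cL(t)(\rho)=\sum_{\alpha}a_\alpha(t)A\rho B$, over pairs $\alpha=(A,B)$ of Pauli strings. The support of $\alpha$ is $\supp A\cup\supp B$, and $|\alpha|$ is its size. A \emph{size weight} is a continuous, concave, strictly increasing, unbounded function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. Set
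\begin{equation}
 g_\phi(t)=\max_i\sum_{\alpha\ni i}|a_\alpha(t)|\,e^{\phi(|\alpha|)} .
\end{equation}

\begin{theorem}[Sharp criterion]
\label{thm:criterion}
Let $\phi$ be a size weight, and consider all Lindbladians with measurable coefficients and $g_\phi(t)\le1$.
\begin{enumerate}
 \item[(i)] Suppose that
 \begin{equation}
  \int_1^\infty\frac{\phi(w)}{w^2}\,dw=\infty .
  \label{eq:criterion}
 \end{equation}
 Then for all $T$ and $w$ there is $c=c(\phi,T,w)>0$ such that $\cR_t(O)\ge c\|O\|$ for $t\le T$ and all Hermitian $O$ on $w$ qubits.
 \item[(ii)] If the integral converges, there is a time $T_\phi<\infty$ with the following property. For every $N=2^{n+1}$, $n\ge1$, some such Lindbladian and a two-qubit Pauli string $O$ satisfy
 \[
  \cR_{T_\phi}(O)\le\|\Phi_{T_\phi}^\dagger(O)\|\le e^{-\phi(N)} .
 \]
\end{enumerate}
\end{theorem}

Weights growing like $w/\log w$ prevent erasure, while weights growing like $w/\log^2w$ permit it. With $\phi(w)\propto\sqrt w$, the example in (ii) fits on the square lattice and has interactions that decay exponentially in their diameter (Remark~\ref{rem:lattice}).

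\section{Discussion}

Response inversion extends beyond the moment of preparation once the response matrix is measured. For few-body dynamics of bounded local strength, dissipation cannot make the local blocks of this matrix singular in finite time, however large the system is. Under the sparsity and regularity assumptions, the coherent and dissipative parts of a whole schedule can then be recovered from product-state experiments, with no simulation of the dynamics.

The constants are worst-case values and are very large. With a known dictionary, the relevant blocks of $\bG(t)$ are small, so their actual conditioning can be read from the data. Our analysis assumes ideal preparation and measurement.

Three questions remain. The doubly exponential lower bound uses a tree, and we do not know the optimal horizon dependence on a fixed-dimensional lattice. For power laws, our exponent of $1/\epsilon$ grows with $T$ and is not claimed to be optimal. Finally, Theorem~\ref{thm:criterion}(ii) shows that the response matrix can degenerate, but it does not by itself rule out every other way of learning such generators.

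\clearpage
\onecolumngrid
\appendix

\section{Comparison with related work}
\label{app:comparison}

The closest result is that of Stilck Fran\c{c}a \emph{et al.}~\cite{FMRW}, whose access model we adopt. They learn a known set of geometrically local Hamiltonian terms on a graph of polynomial growth, together with on-site Pauli dephasing that satisfies a weak-dissipation condition. They use $\widetilde\cO(\epsilon^{-2}\mathrm{poly}(m)\log(N/\delta))$ shots, where $m$ is an effective approximation degree, and prove a lower bound linear in the degree for polynomial schedules. Their regularity assumption is stated through approximating function systems and ours through derivatives. Both cover polynomial and analytic schedules. The idea of probing a late-time generator with approximate preimages of local operators is theirs. Lemma~\ref{lem:transport} supplies such probes when there is no nearby unitary evolution to invert.

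The methods of Refs.~\cite{Song,SFMD,Ivashkov,Arad,Mobus,LTW,ChenYu} concern static generators, for which we claim no improvement. In particular, Ref.~\cite{LTW} treats unknown structure and power laws in the static case, with much better dependence on the degree. We take the common-extension identity and the use of Chebyshev--Lobatto nodes from Ref.~\cite{Song}. Related inversions appear in Refs.~\cite{Arad,LTW}, and thresholding the inversion follows Ref.~\cite{LTW}. Two other lines of work use data from a single time: Ref.~\cite{Pradenne} learns typical static Hamiltonians up to scale, and Ref.~\cite{LiuWild} reconstructs one-dimensional channels whose conditional mutual information decays. Neither recovers a time-dependent generator.

Several tools below are standard. Fitting equations of motion to expectation values is an established method~\cite{Zubida,Olsacher}. The second-moment identity for product states is used in Refs.~\cite{HCP,Pradenne}. Our linear program is a weighted Dantzig selector~\cite{CT}, analyzed through a null-space property~\cite{CDD}. Commutator estimates in size-weighted norms are familiar from prethermalization~\cite{ADHH}, and approximation by small clusters is known for forward Hamiltonian dynamics~\cite{WA,MYLZ}. The new step is to carry an operation backward through irreversible dynamics and to deduce the null-space property from it.

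Theorem~\ref{thm:criterion} is a many-body counterpart of backward uniqueness for parabolic equations. Our erasing schedule adapts the mode-to-mode cascade of Pli\'s and Miller~\cite{Plis,Miller}. Osgood conditions occur in that theory as conditions on time regularity~\cite{DSP}, whereas ours concerns the size of the interactions. The integral in Eq.~\eqref{eq:criterion} is the classical one from the theory of quasi-analytic classes~\cite{Koosis}.

\section{Pauli--GKSL parameterization and left--right coefficients}
\label{app:param}

Let $\cP_W$ be the phase-free Pauli strings supported in $W$, and let $\cP_{\le q}$ be those of weight at most $q$. Then $|\cP_{\le q}|\le(4N)^q$. We write $\Id$ for the identity superoperator and $\cL(t)$ for $\cL_{\bm\theta(t)}$.

For $\alpha=(A,B)$, let $E_\alpha(X)=AXB$. These maps form a basis of the superoperators, and $\|E_\alpha\|_\diamond=1$. A product $E_\alpha E_\beta$ is a phase times one $E_\gamma$ with $|\gamma|\le|\alpha|+|\beta|$. Two such maps commute when their supports are disjoint. The \emph{degree} of $\cS=\sum_\alpha s_\alpha E_\alpha$ is the largest $|\alpha|$ with $s_\alpha\ne0$. Superoperator degree is unrelated to the interaction degree $d$.

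\begin{lemma}[Elementary bounds]
\label{lem:basic}
Let $z$ be a $k$-body coefficient vector with real $h$ and Hermitian $K$, and write $\cL_z=\sum_\alpha a_\alpha E_\alpha$.
\begin{enumerate}
 \item[(a)] For nonidentity strings, $K_{AB}=a_{(A,B)}$ and $h_C=-\operatorname{Im}a_{(C,I)}$. The degree of $\cL_z$ is at most $k$, and $\sum_{\alpha\ni i}|a_\alpha|\le2\|z\|_\loc$.
 \item[(b)] For a Pauli string $Q$, the operator $\cL_z^\dagger(Q)$ is a real combination of strings of weight at most $|Q|+k$. Its coefficients have total modulus at most $2|Q|\,\|z\|_\loc$.
 \item[(c)] If $z$ obeys Eq.~\eqref{eq:sparse}, then $\sum_{\alpha\ni i}|a_\alpha|^p\le3d$. For $|P|\le k$, the coefficient vector $x^P$ of $\cL_z^\dagger(P)$ satisfies $\|x^P\|_1\le\Lambda$ and $\sum_Q|x^P_Q|^p\le\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\sum K_{AB}BA$ is Hermitian, so the anticommutator adds only a real number to $a_{(C,I)}$. This gives the two identities in (a). A coordinate $z_\mu$ contributes to at most three labels, all supported inside its own support. Each contribution has modulus at most $|z_\mu|$, and their total is at most $2|z_\mu|$. This proves (a).

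The adjoint elementary terms send $Q$ to $i[C,Q]$ or to $BQA-\frac12\{BA,Q\}$. Each result is a multiple of a single Pauli string, with modulus at most $2$. It vanishes unless the support of the term meets $\supp Q$. This proves (b). Part (c) follows from the same observations and $|x+y|^p\le|x|^p+|y|^p$.
\end{proof}

\section{Backward transport and the response matrix}
\label{app:transport}

\subsection{Moving an operation to time zero}

For a size weight $\phi$, set $\|\cS\|_\phi=\sum_\alpha|s_\alpha|e^{\phi(|\alpha|)}$. Let $\Pi_m$ delete all terms with $|\alpha|>m$, where $m$ is real. Then
\begin{equation}
 \|\cS-\Pi_m\cS\|_\diamond\le e^{-\phi(m)}\|\cS\|_\phi .
 \label{eq:tail}
\end{equation}
Concavity and $\phi(0)=0$ make $\phi$ subadditive. Only overlapping terms contribute to a commutator, so for $\cS$ of degree at most $m$,
\begin{equation}
 \|[\cL(u),\cS]\|_\phi
 \le2\sum_\beta|s_\beta|e^{\phi(|\beta|)}\sum_{i\in\supp\beta}\ \sum_{\alpha\ni i}|a_\alpha(u)|e^{\phi(|\alpha|)}
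 \le2m\,g_\phi(u)\,\|\cS\|_\phi .
 \label{eq:commutator}
\end{equation}
For $m\ge m_0>0$, substitution and integration by parts give
\begin{equation}
 \int_{\phi(m_0)}^{\phi(m)}\frac{dy}{\phi^{-1}(y)}
 =\frac{\phi(m)}{m}-\frac{\phi(m_0)}{m_0}+\int_{m_0}^m\frac{\phi(w)}{w^2}\,dw .
 \label{eq:osgood}
\end{equation}
Under Eq.~\eqref{eq:criterion}, the left side therefore tends to infinity with $m$.

\begin{lemma}[Backward transport]
\label{lem:transport}
Assume Eq.~\eqref{eq:criterion} and $g_\phi(u)\le g$ on $[0,t]$. Let $\cS$ be any superoperator of degree at most $m_0$, where $m_0>0$. Define $m_1<\infty$ by
\begin{equation}
 \int_{\phi(m_0)}^{\phi(m_1)}\frac{dy}{\phi^{-1}(y)}=4gt .
 \label{eq:m1}
\end{equation}
There is a superoperator $\cS_0$ of degree at most $m_1$ such that
\begin{equation}
 \|\cS\Phi_t-\Phi_t\cS_0\|_\diamond\le e^{-\phi(m_0)}\|\cS\|_\phi,
 \qquad
 \|\cS_0\|_\phi\le e^{[\phi(m_1)-\phi(m_0)]/2}\|\cS\|_\phi .
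\end{equation}
\end{lemma}

\begin{proof}
Put $y_0=\phi(m_0)$. For $0\le u\le t$, define $y(u)$ by $\int_{y_0}^{y(u)}dy/\phi^{-1}(y)=4g(t-u)$, and let $m(u)=\phi^{-1}(y(u))$. Then $-\dot y=4gm$, and $m$ decreases from $m(0)=m_1$ to $m(t)=m_0$.

Solve the linear equation
\begin{equation}
 \dot\cS_u=\Pi_{m(u)}[\cL(u),\cS_u],\qquad \cS_t=\cS,
\end{equation}
backward in $u$. Its coefficients are bounded and measurable, so it has an absolutely continuous solution. Since $m(v)\le m(u)$ for $v\ge u$, the integral form of the equation shows that $\cS_u$ has degree at most $m(u)$. Equation~\eqref{eq:commutator} and Gr\"onwall's inequality give
\begin{equation}
 \|\cS_u\|_\phi\le\|\cS\|_\phi\exp\int_u^t2gm(v)\,dv=\|\cS\|_\phi\,e^{[y(u)-y_0]/2}.
 \label{eq:growth}
\end{equation}
At $u=0$ this is the second claim.

For the first claim, differentiate $\Phi_{t,u}\cS_u\Phi_{u,0}$ with respect to $u$ and integrate:
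\begin{equation}
 \cS\Phi_t-\Phi_t\cS_0=\int_0^t\Phi_{t,u}\bigl(\dot\cS_u-[\cL(u),\cS_u]\bigr)\Phi_{u,0}\,du .
\end{equation}
Both propagators are channels and have diamond norm one. By Eqs.~\eqref{eq:tail}, \eqref{eq:commutator}, and~\eqref{eq:growth}, the diamond norm of the right side is at most
\begin{equation}
 \|\cS\|_\phi\int_0^te^{-y(u)}\,2gm(u)\,e^{[y(u)-y_0]/2}\,du
 =\|\cS\|_\phi\,e^{-y_0/2}\int_{y_0}^{y(0)}\tfrac12e^{-y/2}\,dy
 \le\|\cS\|_\phi\,e^{-y_0}.\qedhere
\end{equation}
\end{proof}

For a $k$-body generator with $\|\bm\theta(u)\|_\loc\le d$, take $\phi(w)=w/k$. Lemma~\ref{lem:basic}(a) allows $g=2ed$, and Eq.~\eqref{eq:m1} becomes
\begin{equation}
 m_1=m_0\,e^{4e\Lambda t}\le\Gamma m_0\qquad(t\le T).
 \label{eq:kbody}
\end{equation}

\begin{corollary}[Probe inequality]
\label{cor:probe}
In the setting of Lemma~\ref{lem:transport}, let $\rho_t=\Phi_t(I/2^N)$. For every Hermitian $O$,
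\begin{equation}
 \bigl|\Tr[O\,\cS(\rho_t)]\bigr|
 \le\|\cS\|_\phi\Bigl(3^{m_1/2}e^{[\phi(m_1)-\phi(m_0)]/2}\,\cR_t(O)+e^{-\phi(m_0)}\|O\|\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
The product ensemble satisfies $\E_\sigma\Tr[Q\sigma]\Tr[Q'\sigma]=3^{-|Q|}\delta_{QQ'}$. Expanding $\sigma$ in Pauli strings gives
\begin{equation}
 \cR_t(O)^2=\sum_Q3^{-|Q|}o_Q^2,\qquad o_Q=2^{-N}\Tr[O\,\Phi_t(Q)].
\end{equation}
Hence $|o_Q|\le3^{|Q|/2}\cR_t(O)$. Now $E_\alpha(I)=AB$ is a phase times a string of weight at most $|\alpha|$. It follows that
$|\Tr[O\,\Phi_t\cS_0(I/2^N)]|\le\|\cS_0\|_\phi\,3^{m_1/2}\cR_t(O)$.
The two bounds of Lemma~\ref{lem:transport} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:persist} and~\ref{thm:criterion}(i)]
Let $O$ act on a set of $w$ qubits. Let $\cS$ be the channel that resets these qubits to an eigenvector of $O$ whose eigenvalue has the largest modulus. Then $|\Tr[O\,\cS(\rho_t)]|=\|O\|$.

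The coefficients $s_{(A,B)}$ of a channel on $w$ qubits form a positive semidefinite matrix of dimension $4^w$ and trace one. Their total modulus is therefore at most $4^w$, and $\|\cS\|_\phi\le4^we^{\phi(w)}$. Choose $m_0\ge w$ by
\begin{equation}
 \phi(m_0)=\phi(w)+(2w+1)\ln2,
\end{equation}
so that $\|\cS\|_\phi\le\frac12e^{\phi(m_0)}$. The last term in Corollary~\ref{cor:probe} is then at most $\|O\|/2$. Moving it to the left side yields
\begin{equation}
 \|O\|\le3^{m_1/2}e^{\phi(m_1)}\,\cR_t(O).
\end{equation}
For $g=1$, the number $m_1$ depends only on $\phi,w,t$ and increases with $t$. This proves Theorem~\ref{thm:criterion}(i).

For $\phi(w)=w/k$ we have $m_0\le(1+3\ln2)kw$. By Eq.~\eqref{eq:kbody}, the logarithm of the prefactor is at most $(1+\frac12\ln3)(1+3\ln2)kw\Gamma<5kw\Gamma$. This proves Theorem~\ref{thm:persist}.
\end{proof}

\subsection{Conditioning without a candidate dictionary}

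For a real vector $v$ indexed by $\cP_{\le2k}$, write $O_v=\sum_Pv_PP$ and
\begin{equation}
 \|v\|_*=\sum_P2^{|P|}|v_P| .
\end{equation}
Let $v_S$ be the restriction of $v$ to a set $S$ of strings.

\begin{proposition}[Weighted null-space property]
\label{prop:nsp}
Assume the hypotheses of Theorem~\ref{thm:persist}. For every integer $s\ge1$ there is $L_s\le(2s)^{c\Gamma}$, with $c=c(k)$, such that for all $t\le T$, all $v$, and all sets $S$ of at most $s$ strings,
\begin{equation}
 \|v_S\|_*\le\tfrac12\|v_{S^c}\|_*+\tfrac18\|v\|_*+L_s\sqrt{v^{\mathsf T}\bG(t)v}.
 \label{eq:nsp}
\end{equation}
\end{proposition}

\begin{proof}
Let $W$ be the union of the supports of the strings in $S$, so $|W|\le2ks$. For $P\in S$, define
\begin{equation}
 \lambda_P(v)=\sum_{Q:\,Q|_W=P}v_Q\Tr\bigl[Q|_{W^c}\,\rho_t\bigr].
\end{equation}
This equals $v_P$ plus contributions from the extensions of $P$ outside $W$. We first realize it by an operation whose degree does not grow with $s$.

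Let $\cN_i(X)=\frac34X-\frac14(X_iXX_i+Y_iXY_i+Z_iXZ_i)$, where subscripts denote single-qubit Pauli operators. This map is self-dual under the trace pairing. It keeps the strings that act on qubit $i$ and annihilates all others. Put $\cN_U=\prod_{i\in U}\cN_i$ and
\begin{equation}
 \cS(X)=\sum_{U\subseteq W,\ |U|\le4k}(-1)^{|U|}\,\cN_U(X)\,P .
\end{equation}
For $Q\in\cP_{\le2k}$, the string $PQ$ has weight at most $4k$. On such strings the alternating sum equals $\prod_{i\in W}(\Id-\cN_i)$, which keeps $PQ$ exactly when $Q|_W=P$. Therefore $\Tr[O_v\,\cS(\rho_t)]=\lambda_P(v)$.

The degree of $\cS$ is at most $6k$. With $\phi(w)=w/k$,
\begin{equation}
 \|\cS\|_\phi\le e^6\sum_{j\le4k}\binom{|W|}{j}\Bigl(\frac32\Bigr)^j\le\kappa:=e^6(1+3ks)^{4k}.
\end{equation}
Choose $m_0=k\ln(8s4^k\kappa)\ge6k$. Corollary~\ref{cor:probe}, Eq.~\eqref{eq:kbody}, and the bounds $\sqrt{3e}<3$ and $\|O_v\|\le\|v\|_*$ give
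\begin{equation}
 |\lambda_P(v)|\le\kappa\,3^{\Gamma m_0}\,\cR_t(O_v)+\frac{\|v\|_*}{8s4^k}.
 \label{eq:lambda}
\end{equation}

By the definition of $\lambda_P$,
\begin{equation}
 |v_P|\le|\lambda_P(v)|+\sum_{Q\ne P:\,Q|_W=P}|v_Q| .
\end{equation}
Every $Q$ in this sum acts outside $W$. It therefore lies outside $S$ and has weight at least $|P|+1$. It also occurs for only one $P$. Multiply by $2^{|P|}\le4^k$ and sum over $P\in S$. The extensions contribute at most $\frac12\|v_{S^c}\|_*$, and Eq.~\eqref{eq:lambda} gives Eq.~\eqref{eq:nsp} with $L_s=s4^k\kappa\,3^{\Gamma m_0}$. Since $m_0=\cO_k(\ln2s)$ and $\Gamma\ge1$, this has the stated size.
\end{proof}

\section{Finite-time erasure}
\label{app:erasure}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(ii)]
Divide the $N=2^{n+1}$ qubits into one qubit labeled $0$ and blocks $W_0,\dots,W_n$ with $|W_j|=2^j$. Write $Z_W=\prod_{i\in W}Z_i$. Set $P_j=X_0Z_{W_j}$ for even $j$ and $P_j=Y_0Z_{W_j}$ for odd $j$. Consecutive strings anticommute, so $H_j=iP_jP_{j+1}$ is a Hermitian Pauli string up to sign. Its weight is $3\cdot2^j+1\le2^{j+2}$. Define $\vartheta_j\in(0,\pi/4)$ and $\gamma_j>0$ by
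\begin{equation}
 \tan\vartheta_j=2^{-j-1}e^{-\phi(2^{j+2})},\qquad \gamma_j=2^{-j}\ln\cot\vartheta_j .
\end{equation}

We use two pulses, both with $g_\phi\le1$. The first applies the Hamiltonian $\frac12e^{-\phi(2^{j+2})}H_j$ for a time $\vartheta_je^{\phi(2^{j+2})}\le2^{-j-1}$. In the Heisenberg picture it rotates the plane spanned by $P_j,P_{j+1}$ through the angle $\vartheta_j$. The second applies $e^{-\phi(1)}\sum_{i\in W_j}(X_i\rho X_i-\rho)$ for a time $e^{\phi(1)}\gamma_j$. It fixes $P_{j+1}$ and multiplies $P_j$ by $e^{-2^{j+1}\gamma_j}=\tan^2\vartheta_j$.

Cycle $j$ consists of the rotation, the noise, and the same rotation again. In the basis $(P_j,P_{j+1})$ its adjoint acts as
\begin{equation}
 \begin{pmatrix}1\\0\end{pmatrix}
 \mapsto\begin{pmatrix}\cos\vartheta_j\\ \sin\vartheta_j\end{pmatrix}
 \mapsto\tan\vartheta_j\begin{pmatrix}\sin\vartheta_j\\ \cos\vartheta_j\end{pmatrix}
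 \mapsto\tan\vartheta_j\begin{pmatrix}0\\1\end{pmatrix}.
\end{equation}
Run the cycles in the physical order $n-1,\dots,0$. In the Heisenberg picture cycle $0$ acts first, so $O=P_0$ is mapped to $(\prod_{j<n}\tan\vartheta_j)P_n$. The norm of this operator is at most $\tan\vartheta_{n-1}\le e^{-\phi(N)}$.

The total duration is at most
\begin{equation}
 T_\phi=2+e^{\phi(1)}\sum_{j\ge0}2^{-j}\bigl[(j+1)\ln2+\phi(2^{j+2})\bigr].
\end{equation}
This is finite because $2^{-j-1}\phi(2^j)\le\int_{2^j}^{2^{j+1}}\phi(w)w^{-2}dw$. Set the generator to zero for the remaining time. Finally, $\cR_t(O)\le\|\Phi_t^\dagger(O)\|$ by definition.
\end{proof}

\begin{remark}[Square lattice]
\label{rem:lattice}
Place qubit $0$ and then $W_0,W_1,\dots$ along a square spiral. Every term then has diameter at most $c_0\sqrt{|\alpha|}$ for an absolute constant $c_0$. For any $\lambda>0$, the choice $\phi(w)=\lambda c_0\sqrt w$ gives $\sum_{\alpha\ni i}|a_\alpha|e^{\lambda\,\mathrm{diam}(\alpha)}\le1$. Each term of the example is itself a Lindbladian, so the usual Lieb--Robinson bound applies~\cite{NVZ}.
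\end{remark}

\section{Coefficient reconstruction at one time}
\label{app:reconstruction}

Fix $t\le T$, assume the hypotheses of Theorem~\ref{thm:persist}, and write $\bG=\bG(t)$. Let $z$ be a coefficient vector as in Lemma~\ref{lem:basic} that obeys Eq.~\eqref{eq:sparse}. In the applications, $z$ is $\bm\theta(t)$ or a time average of $\bm\theta$. For $|P|\le k$, let $x^P$ be the coefficient vector of $\cL_z^\dagger(P)$, and put $b^P=\bG x^P$.

Suppose that $\widehat\bG$ and $\widehat b^P$ are accurate to $\xi$ in every entry. Set $\zeta=(1+4^k\Lambda)\xi$ and solve the linear program
\begin{equation}
 \widehat x^P\in\operatorname*{arg\,min}\bigl\{\|x\|_*:\ \|\widehat\bG x-\widehat b^P\|_\infty\le\zeta\bigr\}.
 \label{eq:lp}
\end{equation}

\begin{lemma}[Response inversion]
\label{lem:lp}
For every set $S$ of at most $s$ strings,
$\|\widehat x^P-x^P\|_*\le128L_s^2\zeta+24\|x^P_{S^c}\|_*$.
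\end{lemma}

\begin{proof}
Drop the superscript $P$. Since $\|x\|_*\le4^k\Lambda$, the true vector is feasible. Hence $\|\widehat x\|_*\le\|x\|_*\le4^k\Lambda$. Put $v=\widehat x-x$, $V=\|v\|_*$, and $\Delta=\|x_{S^c}\|_*$. Then
\begin{equation}
 \|\bG v\|_\infty\le\|(\bG-\widehat\bG)\widehat x\|_\infty+\|\widehat\bG\widehat x-\widehat b\|_\infty+\|\widehat b-b\|_\infty\le2\zeta,
\end{equation}
so $v^{\mathsf T}\bG v\le2\zeta V$.

The inequality $\|x+v\|_*\le\|x\|_*$ implies $\|v_{S^c}\|_*\le\|v_S\|_*+2\Delta$, and thus $V\le2\|v_S\|_*+2\Delta$. Substituting $\|v_{S^c}\|_*=V-\|v_S\|_*$ in Eq.~\eqref{eq:nsp} gives $\|v_S\|_*\le\frac5{12}V+\frac23L_s\sqrt{2\zeta V}$. Together these yield
\begin{equation}
 V\le8L_s\sqrt{2\zeta V}+12\Delta\le\tfrac12V+64L_s^2\zeta+12\Delta .\qedhere
\end{equation}
\end{proof}

It remains to separate the coherent and dissipative coefficients. For $\alpha=(A,B)$ with support $W$ and $1\le|W|\le k$, the common-extension identity of Ref.~\cite{Song} reads
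\begin{equation}
 F_\alpha:=4^{-|W|}\sum_{P\in\cP_W}2^{-N}\Tr\bigl[APB\,\cL_z^\dagger(P)\bigr]
 =\sum_{R\in\cP_{W^c}}a_{(AR,BR)} .
 \label{eq:extension}
\end{equation}
To check it, insert $\cL_z^\dagger(P)=\sum a_{(A',B')}B'PA'$. The average over $P$ forces $B'|_W=B$. The trace then forces $A'|_W=A$ and $A'|_{W^c}=B'|_{W^c}$.

Define $\widehat F_\alpha$ by replacing $\cL_z^\dagger(P)$ with $O_{\widehat x^P}$. For $\eta>0$, let $\mathsf T_\eta(y)=y\max\{0,1-\eta/|y|\}$, with $\mathsf T_\eta(0)=0$. This is soft thresholding, which is $1$-Lipschitz on $\mathbb C$. Set $\widehat a_\alpha=0$ for $|\alpha|>k$. In order of decreasing $|\alpha|$, put
\begin{equation}
 \widehat a_\alpha=\mathsf T_\eta\Bigl(\widehat F_\alpha-\sum_{R\in\cP_{W^c}\setminus\{I\}}\widehat a_{(AR,BR)}\Bigr),
 \label{eq:peel}
\end{equation}
and read off $\widehat z$ using Lemma~\ref{lem:basic}(a).

\begin{lemma}[Removal of common extensions]
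\label{lem:peel}
If $\|\widehat x^P-x^P\|_*\le\eta$ for all $|P|\le k$, then $\|\widehat z-z\|_\loc\le6\cdot2^{k^2}d\,\eta^{1-p}$.
\end{lemma}

\begin{proof}
Each $F_\alpha$ is an average of entries of the vectors $x^P$, multiplied by phases. Thus $|\widehat F_\alpha-F_\alpha|\le\eta$. For $|y|\le\eta$ we have $\mathsf T_\eta(y)=0$, and so
\begin{equation}
 |\mathsf T_\eta(a+y)-a|\le2\min\{|a|,\eta\}\le2|a|^p\eta^{1-p}.
\end{equation}
The errors $e_\alpha=|\widehat a_\alpha-a_\alpha|$ therefore satisfy
\begin{equation}
 e_\alpha\le2|a_\alpha|^p\eta^{1-p}+\sum_{R\ne I}e_{(AR,BR)} .
\end{equation}
Fix a qubit $i$, and let $\Sigma_j$ be the sum of $e_\alpha$ over $\alpha\ni i$ with $|\alpha|\ge j$. A label of size at most $k$ properly extends at most $2^k-1$ labels, and it contains $i$ whenever they do. Lemma~\ref{lem:basic}(c) gives $\Sigma_j\le6d\eta^{1-p}+2^k\Sigma_{j+1}$. Since $\Sigma_{k+1}=0$, we obtain $\Sigma_1\le6\cdot2^{k^2}d\,\eta^{1-p}$.
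\end{proof}

\begin{proposition}[Required response accuracy]
\label{prop:onetime}
There is $c=c(k,d,p)>0$ such that, for $0<\epsilon_1<1$, the procedure gives $\|\widehat z-z\|_\loc\le\epsilon_1$ with
\begin{equation}
 \eta=\Bigl(\frac{\epsilon_1}{6\cdot2^{k^2}d}\Bigr)^{1/(1-p)},\qquad
 \xi=\begin{cases}\epsilon_1e^{-c\Gamma},&p=0,\\ (\epsilon_1/2)^{c\Gamma},&0<p<1.\end{cases}
 \label{eq:xi}
\end{equation}
\end{proposition}

\begin{proof}
Choose $\nu$ by $48\cdot4^k\Lambda\nu^{1-p}=\eta$. Let $S$ index the entries of $x^P$ of modulus greater than $\nu$. By Lemma~\ref{lem:basic}(c),
\begin{equation}
 |S|\le s:=\lceil\Lambda\nu^{-p}\rceil,\qquad \|x^P_{S^c}\|_*\le4^k\Lambda\nu^{1-p}=\eta/48 .
\end{equation}
Lemmas~\ref{lem:lp} and~\ref{lem:peel} prove the claim whenever $\xi\le\eta/[256L_s^2(1+4^k\Lambda)]$. For $p=0$, we have $s=\Lambda$ and $\eta$ is proportional to $\epsilon_1$. For $p>0$, both $s$ and $1/\eta$ are polynomial in $1/\epsilon_1$. The bound on $L_s$ in Proposition~\ref{prop:nsp} now gives Eq.~\eqref{eq:xi}.
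\end{proof}

\section{Local Taylor bounds and Chebyshev--Lobatto differentiation}
\label{app:taylor}

\begin{lemma}[Regularity of responses]
\label{lem:taylor}
In the setting of Problem~\ref{problem}, $|\partial_u^jf_P(u,\sigma)|\le j!\,\Omega^j$ for $|P|\le k$ and $j\le r+1$. The same bound holds for $\partial_u^j\bG_{QP}(t,u)$.
\end{lemma}

\begin{proof}
We have $\partial_u^jf_P=\Tr[O_j(u)\Phi_u(\sigma)]$, where $O_0=P$ and $O_{j+1}=\cL^\dagger O_j+\dot O_j$. Thus $O_j$ is a sum of words
\begin{equation}
 \cL^\dagger_{\bm\theta^{(n_\ell)}}\cdots\cL^\dagger_{\bm\theta^{(n_1)}}(P),\qquad \sum_{i=1}^\ell(n_i+1)=j .
\end{equation}
The $i$th factor acts on strings of weight at most $ik$. By Lemma~\ref{lem:basic}(b), the word has norm at most $\ell!\,\Lambda^\ell\prod_in_i!\,\omega^{n_i}$.

In passing from $j$ to $j+1$, adding a factor multiplies this majorant by $(\ell+1)\Lambda$. Differentiating factor $i$ multiplies it by $(n_i+1)\omega$. These multipliers sum to $(\ell+1)\Lambda+j\omega\le(j+1)\Omega$, and induction proves the first bound. The second follows from $|f_Q|\le1$.
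\end{proof}

On a window $[t_0,t_0+\tau]$, take the nodes $t_j=t_0+\frac\tau2(1-\cos\frac{j\pi}r)$, $0\le j\le r$, with Lagrange polynomials $\ell_j$. We use the Duffin--Schaeffer inequality~\cite{DS}: a polynomial of degree at most $r$ that is bounded by one at the points $\cos(j\pi/r)$ has derivative bounded by $r^2$ on $[-1,1]$. Every point of $[-1,1]$ is within $\pi/(2r)$ of a node, so the polynomial itself is bounded by $1+\pi r/2\le3r$. Choosing nodal values $\pm1$ and rescaling gives
\begin{equation}
 \sum_j|\ell_j'(t)|\le\frac{2r^2}{\tau},\qquad \sum_j|\ell_j(t)|\le3r
 \label{eq:weights}
\end{equation}
throughout the window.

\begin{lemma}[Differentiation and interpolation]
\label{lem:interp}
If every entry of $\widehat\bG(t_i,t_j)$ is accurate to $\xi_0$, then $\widehat b^P(t_i)=\sum_j\ell_j'(t_i)\widehat\bG_{\,\cdot\,P}(t_i,t_j)$ satisfies
\begin{equation}
 \|\widehat b^P(t_i)-b^P(t_i)\|_\infty\le2r^2\Omega(\Omega\tau)^r+\frac{2r^2\xi_0}{\tau}.
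\end{equation}
If $\|\widehat{\bm\theta}(t_j)-\bm\theta(t_j)\|_\loc\le\epsilon_1$ at all nodes, then on the whole window
\begin{equation}
 \Bigl\|\sum_j\ell_j(t)\widehat{\bm\theta}(t_j)-\bm\theta(t)\Bigr\|_\loc\le3r\epsilon_1+4rd(\omega\tau)^r .
\end{equation}
\end{lemma}

\begin{proof}
Interpolation is exact on polynomials of degree at most $r$. For the first bound, subtract the degree-$r$ Taylor polynomial of $u\mapsto\bG_{QP}(t_i,u)$ at $t_i$. By Lemma~\ref{lem:taylor}, the remainder is at most $(\Omega\tau)^{r+1}$, and its derivative vanishes at $t_i$. For the second, subtract the degree-$(r-1)$ Taylor polynomial of $\bm\theta$ at $t_0$. Its remainder has local norm at most $d(\omega\tau)^r$. In both cases apply Eq.~\eqref{eq:weights}.
\end{proof}

\section{Algorithm and resource accounting}
\label{app:algorithm}

Set $\epsilon_1=\epsilon/(6r)$, take $\eta$ and $\xi\le\epsilon_1$ from Proposition~\ref{prop:onetime}, and define
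\begin{equation}
 \tau_0=\frac1\Omega\Bigl(\frac{\xi}{4r^2\Omega}\Bigr)^{1/r},\qquad
 n_{\rm win}=\lceil T/\tau_0\rceil,\qquad
 \tau=\frac T{n_{\rm win}},\qquad
 \xi_0=\frac{\xi\tau}{4r^2}.
\end{equation}
Since $\tau_0\le1\le T$, we have $\tau_0/2\le\tau\le\tau_0$. The complete algorithm is the following.
\begin{enumerate}
 \item Divide $[0,T]$ into $n_{\rm win}$ windows of length $\tau$. Within each window, estimate $\bG(t_i,t_j)$ at all pairs of nodes to accuracy $\xi_0$, as in Sec.~\ref{sec:measurement}.
 \item At each node $t_i$ and for each $|P|\le k$, form $\widehat b^P(t_i)$ and solve Eq.~\eqref{eq:lp} with $\widehat\bG=\widehat\bG(t_i,t_i)$.
 \item Obtain $\widehat{\bm\theta}(t_i)$ from Eq.~\eqref{eq:peel}, and output its interpolant on each window.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Suppose that all estimates in step 1 are accurate, which has probability at least $1-\delta$. By Lemma~\ref{lem:interp}, each $\widehat b^P(t_i)$ is accurate to $\xi$. The same holds for $\widehat\bG(t_i,t_i)$, since $\xi_0\le\xi$. Equation~\eqref{eq:linear} and Proposition~\ref{prop:onetime} give error at most $\epsilon_1$ at every node. As $\Omega\ge2d$, the final error is at most
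\begin{equation}
 3r\epsilon_1+4rd\,\frac{\xi}{4r^2\Omega}\le\frac\epsilon2+\frac\xi2\le\epsilon .
\end{equation}

There are $n_t=n_{\rm win}(r+1)^2$ pairs of times. Equation~\eqref{eq:shots} gives
\begin{equation}
 n_{\rm shot}=\cO_k\Bigl(\frac{Tr^6}{\tau_0^3\,\xi^2}\log\frac{Nn_t}{\delta}\Bigr).
\end{equation}
For $p=0$, insert $\xi=\epsilon e^{-c\Gamma}/(6r)$. The factor $(24r^3)^{3/r}$ is bounded, and $T\le\Gamma$. After enlarging $c$, this gives Eq.~\eqref{eq:main-shots}. For $p>0$, run the algorithm with $r=1$ and insert the second case of Eq.~\eqref{eq:xi}.

Each pair of shots updates $N^{\cO(k)}$ empirical means. Each node requires $N^{\cO(k)}$ linear programs of size $N^{\cO(k)}$, followed by Eq.~\eqref{eq:peel}. The data may be rounded to $\cO(\log n_{\rm shot})$ bits at the cost of a constant factor in $\xi$. There are fewer nodes than shots, so the total cost is $N^{\cO(k)}\widetilde\cO(n_{\rm shot})$.

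Suppose finally that a dictionary with at most $d$ candidates per qubit is known. Then only $\cO(N)$ known labels $\alpha$ can have $a_\alpha\ne0$, and each has $\cO(1)$ extensions among them. Restrict Eq.~\eqref{eq:peel} to these labels. It uses $\cO(N)$ vectors $x^P$, each supported on a known set of at most $kd$ strings. Restrict the variables and constraints in Eq.~\eqref{eq:lp} to that set. The proof of Lemma~\ref{lem:lp} is unchanged, because $v^{\mathsf T}\bG v$ involves only the retained rows. The cost is now linear in $N$ per shot and per node, up to logarithmic factors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
Fix $\epsilon_1$, take $\xi$ from Proposition~\ref{prop:onetime}, and divide $[0,T]$ into windows of length $\tau\le\xi/(2\Lambda^2)$. Bars denote averages over a window $[t,t+\tau]$. The envelope assumption ensures that $\overline{\bm\theta}$ obeys Eq.~\eqref{eq:sparse}. The equation of motion gives
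\begin{equation}
 \frac{\bG_{\,\cdot\,P}(t,t+\tau)-\bG_{\,\cdot\,P}(t,t)}{\tau}=\frac1\tau\int_t^{t+\tau}\bG(t,u)\,x^P(u)\,du .
\end{equation}
By Lemma~\ref{lem:basic}, the entries of $\bG(t,u)$ are $2\Lambda$-Lipschitz in $u$, and $\|x^P(u)\|_1\le\Lambda$. The right side is therefore within $\Lambda^2\tau\le\xi/2$ of $\bG(t)\overline x^P$ in every entry. Estimating the two matrices on the left to accuracy $\xi\tau/4$ lets us apply Proposition~\ref{prop:onetime} with $z=\overline{\bm\theta}$.

Replace $\widehat K$ by its Hermitian part, which does not increase the local error. Each row of $\widehat K-\overline K$ has $\ell_1$ norm at most $\epsilon_1$, because all its entries share a qubit. Since $\overline K\succeq0$, adding $\epsilon_1$ to every diagonal entry with $1\le|A|\le k$ makes $\widehat K$ positive semidefinite. The resulting Lindbladian satisfies $\|\widehat\cL-\overline\cL\|_\diamond\le4(4N)^k\epsilon_1$.

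Put $L=2dN$, so that $\|\cL(u)\|_\diamond\le L$. On a full window, both $\Phi_{t+\tau,t}$ and $e^{\tau\overline\cL}$ are within $(L\tau)^2/2$ of $\Id+\tau\overline\cL$. On part of a window, both propagators are within $L\tau$ of $\Id$. Any interval contains at most two partial windows. Telescoping and Duhamel's formula give
\begin{equation}
 \|\widehat\Phi_{t,u}-\Phi_{t,u}\|_\diamond\le TL^2\tau+4L\tau+4T(4N)^k\epsilon_1 .
\end{equation}
This is at most $\epsilon$ for suitable $\epsilon_1$ and $\tau$ that are inverse polynomial in $N/\epsilon$. The same is then true of $\xi$, and Eq.~\eqref{eq:shots} gives the claimed cost.
\end{proof}

\section{Lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Fix a smooth function $\psi$ with compact support in $(0,1)$, $\int\psi=0$, and $\max|\psi|=1$. Put
\begin{equation}
 \tau=\Bigl(3\epsilon\max_{j\le r}\|\psi^{(j)}\|_\infty\Bigr)^{1/r}.
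\end{equation}
For small $\epsilon$, the interval $[1/2,1]$ contains $J=\lfloor1/(2\tau)\rfloor\ge2$ nonoverlapping windows $[u_j,u_j+\tau]$. Given $\bm i=(i_1,\dots,i_J)\in[N]^J$, let qubit $i$ dephase at the rate
\begin{equation}
 K_{Z_iZ_i}(t)=\frac12+3\epsilon\sum_{j:\,i_j=i}\psi\Bigl(\frac{t-u_j}\tau\Bigr),
\end{equation}
and set all other coefficients to zero. These $N^J$ generators satisfy the assumptions with $k=d=\omega=1$. Any two differ by $3\epsilon$ in some coefficient at some time, so a successful learner identifies $\bm i$.

The channel $\Phi_t$ applies the errors $Z_i$ independently, with probabilities $q_i=\frac12[1-\exp(-2\int_0^tK_{Z_iZ_i})]$. Reveal the error pattern of each shot to the learner. Everything else in the protocol can then be simulated without knowing $\bm i$.

Compare with the reference generator whose rates all equal $1/2$, and call its error probability $q$. Because $\psi$ has mean zero, $q_i=q$ unless $t$ lies in a window $j$ and $i=i_j$. In that case $|q_i-q|\le3\epsilon\tau$ and $q(1-q)\ge1/8$. The relative entropy of one error pattern with respect to the reference is therefore at most
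\begin{equation}
 \frac{(q_i-q)^2}{q(1-q)}\le72\epsilon^2\tau^2,
\end{equation}
whatever time is chosen. By the chain rule, $n$ adaptive shots carry at most $72n\epsilon^2\tau^2$ nats of mutual information about a uniformly random $\bm i$. Fano's inequality requires at least $\frac23J\ln N-\ln2\ge\frac16J\ln N$. Hence $n\ge J\ln N/(432\epsilon^2\tau^2)\ge c_r\epsilon^{-2-3/r}\ln N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Attach a qubit $0$ to the root of a complete binary tree of depth $n$, which has $w=2^{n+1}-1$ qubits. With $2n$ layers of disjoint child-to-parent CNOT gates, collect the parity of the tree at its root. Apply a controlled-$Z$ gate between the root and qubit $0$, and undo the CNOT layers. This implements
\begin{equation}
 U=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes Z^{\otimes w}.
\end{equation}
Before and after $U$, apply $e^{\mathcal X_i-\Id}$ to every tree qubit, where $\mathcal X_i(\rho)=X_i\rho X_i$. Call the resulting channel $\Psi$. The first instance stops here and idles. The second adds a final pulse of the Hamiltonian $Z_0$, of height one. Any remaining qubits idle throughout.

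Each gate is generated by three commuting Pauli terms with integrated coefficients $\pm\pi/4$, and each qubit meets two of them. Give all $4n+4$ layers a fixed smooth, compactly supported envelope, stretched to a duration $\tau_r\ge1$. For $\tau_r$ large enough, depending only on $r$, every coefficient and its first $r$ derivatives are bounded by one. Both instances then satisfy the assumptions with $k=d=2$ and $\omega=1$. They fit in $[0,T]$ and on $N\ge2^T$ qubits when $n=\lfloor T/(4\tau_r)\rfloor-1$.

On the two off-diagonal blocks of qubit $0$, conjugation by $U$ is left or right multiplication by $Z^{\otimes w}$. Let $\mathcal Z_i$ be one-sided multiplication by $Z_i$. It anticommutes with $\mathcal X_i$, so
\begin{equation}
 e^{\mathcal X_i-\Id}\,\mathcal Z_i\,e^{\mathcal X_i-\Id}=e^{-2}\mathcal Z_i .
\end{equation}
Thus $\Psi$ maps $\frac12(\rho-Z_0\rho Z_0)$ to $e^{-2w}$ times its conjugate by $U$. It maps $\frac12(\rho+Z_0\rho Z_0)$ to an operator that commutes with $Z_0$ and is unaffected by the final pulse. At every time, the channels of the two instances therefore differ by at most $2e^{-2w}$ in diamond norm.

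A learner with $\epsilon<1/2$ distinguishes the instances with probability at least $2/3$, which requires final states at trace-norm distance at least $2/3$. Replacing one channel use at a time shows that it needs at least $e^{2w}/3$ shots. For sufficiently small $c_r$ and $T\ge1/c_r$, this is at least $\exp(e^{c_rT})$.
\end{proof}

\end{document}
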